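# Finding the Best Entity Resolution Threshold under Closest Cluster F₁ Is as Hard as Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entity resolution (ER) partitions $N$ records according to the entities they describe. An ER algorithm is often tuned by lowering a matching threshold and scoring the nested results against a gold standard. With tuning in mind, Menestrina, Whang and Garcia-Molina gave a linear-time algorithm for their generalized merge distance (GMD) under order independent costs. They asked whether the $K$ and closest cluster $F_1$ ($ccF_1$) measures also have one.

For a single result the answer is easily yes. We show that over all thresholds $ccF_1$ separates from the rest. Every other measure they consider, with order independent costs for GMD, can be computed at all thresholds in $O(N)$ total time. In contrast, under the Orthogonal Vectors hypothesis, no $O(N^{2-\delta})$-time algorithm finds a threshold whose $ccF_1$ is within $N^{-3}$ of the best. This holds even if gold cluster sizes are bounded by a constant depending on $\delta$.

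Without any hypothesis, we prove that $ccF_1$ can be computed to this accuracy at all thresholds in truly subquadratic time if and only if the same is true of a counting version of Orthogonal Vectors. For gold clusters of size at most a fixed $k\ge2$ we give an online $\tilde O(N^{2-1/k})$ algorithm. Its exponent is optimal among online algorithms under the OuMv$_k$ hypothesis.

## 1. INTRODUCTION

Entity resolution (ER) decides which records of a data set describe the same thing. A common method scores pairs of records, links the pairs that score above a threshold, and takes the transitive closure. As the threshold falls, clusters merge, so $N$ records produce up to $N$ nested results. To choose the threshold, one compares these results with a gold standard and keeps the best.

Menestrina, Whang and Garcia-Molina [1] studied the measures used in this comparison. Their Slice algorithm computes generalized merge distance (GMD) in linear time when the costs are order independent. They motivate its speed by the repeated evaluations that threshold tuning requires. They leave open whether $K$ and $ccF_1$ can be computed in linear time.

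Running a linear-time algorithm at every threshold still takes quadratic time. We ask how far this can be improved.

Table 1 shows why $ccF_1$ needs separate treatment. This measure credits each gold cluster with its Jaccard similarity to the closest result cluster.

| Set | Partition | Credit of $\langle a,b\rangle$ |
|---|---|---|
| Gold standard | $\{\langle a,b\rangle,\langle c\rangle,\langle d\rangle,\langle e\rangle,\langle f\rangle\}$ | |
| $R_2$ | $\{\langle a,c\rangle,\langle b,d\rangle,\langle e\rangle,\langle f\rangle\}$ | 1/3 |
| $R_3$ | $\{\langle a,c,e\rangle,\langle b,d\rangle,\langle f\rangle\}$ | 1/3 |
| $R_4$ | $\{\langle a,c,e\rangle,\langle b,d,f\rangle\}$ | 1/4 |

*Table 1: Three consecutive thresholds*

The credit of $\langle a,b\rangle$ falls only after both clusters that meet it have grown. A gold cluster can therefore evaluate a conjunction. If many gold clusters are spread over a few large result clusters, a few merges evaluate all their conjunctions at once. We turn this into a lower bound that holds even when the only output required is the best threshold.

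Our results are these:

- Under the Orthogonal Vectors (OV) hypothesis, finding a threshold within $N^{-3}$ of the best $ccF_1$ takes $N^{2-o(1)}$ time. Evaluating every threshold from scratch is then essentially optimal (Section 4).
- GMD with order independent costs, $pF_1$, $cF_1$, $VI$ and $K$ can be evaluated at all thresholds in $O(N)$ total time (Section 5).
- Evaluating $ccF_1$ at all thresholds to within $N^{-3}$ is truly subquadratic exactly when counting orthogonal vectors, separately for each query vector, is truly subquadratic (Section 5).
- For gold clusters of size at most a fixed $k\ge2$, time $\tilde O(N^{2-1/k})$ suffices. The exponent is optimal for online algorithms and for combinatorial algorithms, under the OuMv$_k$ and combinatorial clique hypotheses respectively (Sections 4 and 5).

The lower bounds concern high accuracy, and they must: additive error $\varepsilon$ can be achieved in time $\tilde O(N/\varepsilon)$. Under the OV hypothesis, near-linear time is already impossible at error $N^{-c}$ for any $c>1$.

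## 2. FRAMEWORK

The gold standard $S$ is a partition of $N$ records. A *sweep* is a sequence of partitions $R_0,\dots,R_{N-1}$ in which $R_0$ consists of singletons and each later partition merges two clusters of its predecessor. It is given as the list of merges, so the input has size $O(N)$. We call an index $t$ a *level*.

Every sweep arises from thresholding. Give one pair across the $t$-th merge the score $1-t/N$, and give all remaining pairs the score 0.

To *tabulate* a measure with error $\varepsilon$ is to output its value at every level to within $\varepsilon$. To *select* with error $\varepsilon$ is to output one level whose value is within $\varepsilon$ of the best. The default error is $N^{-3}$. An *online* algorithm receives $S$ first and reports each value before seeing the next merge.

We use a word RAM with $O(\log N)$-bit words, and $\tilde O$ hides polylogarithmic factors. As in [1], evaluating and adding GMD costs takes constant time. Other fractions are stored with $O(\log N)$ bits, which is enough for any error $N^{-O(1)}$.

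Our reductions start from the following problem.

**Definition 2.1.** *A containment instance consists of a universe of size $d$, a list $A$ of $m$ nonempty subsets, and query subsets $B_1,\dots,B_q$. Its counts are*
$$c_j=|\{a\in A: a\subseteq B_j\}|,$$
*with repeated sets counted separately. Counting OV is the problem of computing every $c_j$.*

The name reflects that $a\subseteq B$ exactly when the indicator vectors of $a$ and of the complement of $B$ are orthogonal. We refer to three hypotheses.

- **OV** [2, 3]. For every $\delta>0$ there is a $c$ such that no $O(n^{2-\delta})$-time algorithm decides whether two lists of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair.
- **OuMv$_k$** [4, Hypothesis 1.4]. Allow polynomial preprocessing of $M\subseteq[n]^k$. Then $n^{k-1}$ online queries "does $U_1\times\dots\times U_k$ meet $M$?" cannot be answered in total time $O(n^{2k-1-\delta})$ for any $\delta>0$.
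- **Combinatorial clique** [4, Hypothesis 1.1]. For fixed $p\ge3$ and $\delta>0$, no combinatorial algorithm detects a $p$-clique in an $n$-vertex graph in time $O(n^{p-\delta})$. "Combinatorial" has its customary informal meaning, which excludes fast matrix multiplication.

The 3SUM, APSP and hyperclique hypotheses were refuted in 2026 [5, 6], and [6] cites an announced refutation of the Exponential Time Hypothesis. We use none of these, nor the Strong Exponential Time Hypothesis. We know of no refutation of the three hypotheses above. Our reductions and algorithms hold whatever their status.

## 3. EXISTING MEASURES

A *cell* is a nonempty set $r\cap s$ with $r\in R$ and $s\in S$. The measures treated in [1] are as follows.

- $GMD$ is the least cost of a legal sequence of splits and merges from $R$ to $S$. The costs $f_s$ and $f_m$ are nonnegative, symmetric, monotone functions of the two sizes. A cost is *order independent* if $f(x,y)+f(x+y,z)=f(x,z)+f(x+z,y)$. When both costs are order independent, it is optimal to split $R$ into its cells and merge these into $S$ [1, Theorem 4.2].
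- $VI$ is a GMD with order independent costs [1, Theorem 4.3].
- $pF_1$ is the $F_1$ score of the co-clustered pairs of $R$ against those of $S$.
- $cF_1$ is $2|R\cap S|/(|R|+|S|)$.
- $K$ is the geometric mean of $\frac1N\sum_{r,s}|r\cap s|^2/|r|$ and $\frac1N\sum_{r,s}|r\cap s|^2/|s|$.
- $ccF_1$ [7] uses the Jaccard similarity $J(r,s)=|r\cap s|/|r\cup s|$, as described next.

Put $cl(r)=\max_{s\in S}J(r,s)$ and $cl(s)=\max_{r\in R}J(r,s)$, and write
$$\rho=|R|,\qquad P=\sum_{r\in R}cl(r),\qquad Q=\sum_{s\in S}cl(s).$$
Then $ccF_1$ is the harmonic mean of the precision $P/\rho$ and the recall $Q/|S|$. Equivalently,
$$ccF_1=\frac2\Phi,\qquad \Phi=\frac{\rho}{P}+\frac{|S|}{Q}.$$

There are at most $N$ cells, and it is well known that they can be listed in linear time (see [8, Appendix C.2]). Empty intersections contribute nothing to $K$ or $ccF_1$. So both take $O(N)$ time for one result, and we claim no novelty for this observation.

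Incremental evaluation also has precedents. Frost [9] maintains pair counts across ER thresholds. Gowda et al. [10] report linear-time evaluation of several pair-counting and information measures along a merge order. Theorem 5.1 is in the same spirit and serves as our point of comparison. We know of no earlier superlinear lower bound for evaluating a closest cluster measure along a sweep.

## 4. HARDNESS OF CLOSEST CLUSTER F₁

We build a sweep with one round for each query, as is usual in lower bounds for dynamic problems [11]. A round enlarges some clusters, reads the score, and lets the others catch up. Henzinger et al. [12] use this catch-up device for Erickson's matrix problem.

Such rounds suffice for tabulation, but selection raises two further difficulties. First, a satisfied conjunction lowers the score, while we need it to raise the score. Second, the merges themselves move the score by much more than the signal we wish to detect. Section 4.1 reverses the sign, and Section 4.2 cancels the drift without knowing the counts.

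Write $F(t)$ for $ccF_1(R_t,S)$.

**Theorem 4.1.** *Take a containment instance with $m,q\ge1$ in which the sets of $A$ have size at most $k$, where $k\ge2$. Put*
$$N_0=k^2m+q\bigl(d+k+\log^4(q+k)\bigr).$$
*In time $\tilde O(N_0)$ one can construct a gold standard with clusters of size at most $k$, and a sweep with marked levels $t_0<\dots<t_q$, on $N$ records with $m\le N=O(N_0)$. The number $\Delta=1/(2N(2q+k)^2)$ exceeds $3N^{-3}$, and:*

1. *If every $c_j$ is zero, no level scores more than $F(t_0)$.*
2. *If $c_j>0$, then $F(t_j)\ge F(t_0)+\Delta$.*
3. *The count $c_j$ can be recovered in polylogarithmic time from an estimate of $F(t_j)$ with error $\Delta/3$.*
4. *The gold standard does not depend on the contents of the queries, and the merges up to $t_j$ do not depend on $B_{j+1},\dots,B_q$.*

The next two subsections give the proof.

### 4.1 Encoding the Queries

**Tests.** Introduce symbols $v$ and $\bar v$ for each element $v$ of the universe, and padding symbols $z_1,\dots,z_{k-1}$. In round $j$, the symbol $v$ is *on* if $v\in B_j$, and $\bar v$ is on if $v\notin B_j$. Padding symbols are always on.

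For $a=\{a_1,\dots,a_p\}\in A$ and $1\le i\le p$, form the *test*
$$\{a_1,\dots,a_{i-1},\ \bar a_i,\ z_1,\dots,z_{k-i}\}.$$
All $k$ of its symbols are on exactly when $a_i$ is the first element of $a$ outside $B_j$. Hence exactly $m-c_j$ tests are fully on in round $j$. Let $E$ be the number of tests, so that $m\le E\le km$.

**Records.** The gold standard has four kinds of clusters.

- Each test is a gold cluster of $k$ records, one labeled by each of its symbols.
- A *spare* is a gold singleton. Their number is fixed below. Let $Y$ be the total number of test records and spares.
- There are $3Y$ *repair pairs*, each a gold cluster of size two. This brings the number of records to $Z=7Y$.
- There are $9Z$ *ballast pairs*, also gold clusters of size two. Thus $N=19Z$.

**Hubs.** Divide the records carrying each symbol into as few groups of size at most $q$ as possible. Fill each group to size $q+1$ with spares, and call it a *hub* of that symbol. There are $H\le 2d+k+k^2m/q$ hubs. Each contains a spare, and the records of a test lie in $k$ different hubs.

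**The sweep.** First build the hubs, and then merge the two records of each ballast pair. This is level $t_0$.

The rounds use two kinds of merges. An *absorption* adds an unused spare to a hub or to a cluster of spares. A *repair* merges the two records of a repair pair. Round $j=1,\dots,q$ has four steps:

(a) Each hub whose symbol is on absorbs a spare.

(b) Some *tuning clusters* are built from unused spares by absorptions.

(c) Some repairs are made. The level reached is $t_j$.

(d) Each hub whose symbol is off absorbs a spare.

After the last round, combine the ballast pairs into one cluster, adding one pair at a time. Then finish the sweep arbitrarily.

**Lemma 4.2.** *An absorption increases neither $P/\rho$ nor any $cl(s)$. A repair changes $(\rho,P,Q)$ by $(-1,0,\frac12)$. Thus absorptions do not raise $F$, and repairs raise it.*

*Proof.* A hub or a cluster of spares, say $r$, contains a gold singleton and meets every gold cluster at most once. So $cl(r)=1/|r|$. An absorption therefore lowers $\rho$ by 1 and lowers $P$ by at least 1. Since $P\le\rho$, the ratio $P/\rho$ does not increase.

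The absorbed spare loses similarity. Every other gold cluster keeps its overlaps, while one result cluster grows. So no $cl(s)$ increases.

A repair replaces two result clusters of similarity $\frac12$ by one of similarity 1. It raises the credit of the pair from $\frac12$ to 1. □

At the start of round $j$ all hubs have size $h=q+j$. At level $t_j$, a fully on test has credit $1/(h+k)$, and every other test has credit $1/(h+k-1)$. The tests therefore contribute $\tau_j+c_j\nu_j$ to $Q$, where
$$\tau_j=\frac{m}{h+k}+\frac{E-m}{h+k-1},\qquad \nu_j=\frac1{(h+k)(h+k-1)}\ge\frac1G,\qquad G=(2q+k)^2. \tag{1}$$
At level $t_0$ they contribute $\tau_0=E/(q+k)$. Note that $\tau_0\ge\tau_1\ge\dots\ge\tau_q$.

During steps (b) and (c) of round $j$, let $Q^*$ be $Q$ with the contribution of the tests replaced by $\tau_j$. Define the *nominal value*
$$\Phi^*=\rho/P+|S|/Q^*.$$
It can be computed without knowing $c_j$. At level $t_0$ put $\Phi^*=\Phi$, and call this number $\Phi_0$.

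Let $X=10Z$. While each ballast pair is a result cluster, the ballast contributes exactly $9Z$ to each quantity below. The other records contribute between 0 and $Z$. Hence
$$\rho,\ P,\ Q,\ Q^*,\ |S|\ \in\ [0.9X,\,X]. \tag{2}$$

### 4.2 Canceling the Drift

We choose steps (b) and (c) so that $\Phi^*$ returns almost exactly to $\Phi_0$. Repairs make the coarse correction. The fine correction needs inverse polynomial resolution, yet it may use only a few records per round.

**Definition 4.3.** *A $p$-switch consists of $4p$ spares formed into two tuning clusters. Their sizes are $(2p,2p)$ in the low position and $(p,3p)$ in the high position.*

In either position a switch contributes 2 to $\rho$ and 2 to $Q$. Its contribution to $P$ is $1/p$ when low and $4/(3p)$ when high. Raising it thus adds $1/(3p)$ to $P$ and leaves $\rho$ and $Q$ alone.

Let $\ell=\lceil\log_2(10G)\rceil$, and let $\Pi\ge10G$ be the product of the first $\ell$ primes. Each round uses $p-1$ new $p$-switches for each of these primes $p$, and $\ell+7$ new 1-switches.

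The $\ell$-th prime is $O(\ell\log\ell)$, so the switches take $O(\ell^4)$ spares per round. This fixes the number of spares, and
$$Y=H(2q+1)+O(q\ell^4)=O(N_0).$$
Also $Y\ge\max(m,k,2q)$ and $N=133Y$. Hence $N\ge m$ and $N\ge66(2q+k)$, and the latter gives $\Delta>3N^{-3}$.

**Lemma 4.4.** *For every multiple $x$ of $1/\Pi$ in $[\ell,\ell+7]$, some setting of a round's switches adds exactly $x/3$ to $P$, relative to the all-low setting.*

*Proof.* For each prime $p\mid\Pi$, choose $0\le e_p<p$ with $e_p\Pi/p\equiv x\Pi\pmod p$. By the Chinese remainder theorem, $x-\sum_p e_p/p$ is an integer. It lies in $[0,\ell+7]$, because $0\le\sum_p e_p/p<\ell$. Raise that many 1-switches, and raise $e_p$ of the $p$-switches for each $p$. □

**Lemma 4.5.** *Steps (b) and (c) can be chosen so that, for every $j$,*
$$\Phi_0\le\Phi^*(t_j)\le\Phi_0+\frac{0.1}{GX}.$$

*Proof.* We use induction on $j$. The case $j=0$ holds by definition.

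Let $\Phi^*(u,x)$ be the nominal value in round $j$ with switch setting $x$ and $u$ new repairs. It decreases in both arguments. By (2):

- one more repair lowers it by at most $\frac1{0.9X}+\frac{X}{2(0.9X)^2}<\frac2X$;
- increasing $x$ by 7 lowers it by at least $\frac{0.9X\cdot7/3}{X^2}>\frac2X$;
- increasing $x$ by $1/\Pi$ lowers it by at most $\frac{X}{3\Pi(0.9X)^2}<\frac{0.1}{GX}$.

Only absorptions occur between $t_{j-1}$ and the end of step (b), and $\tau_j\le\tau_{j-1}$. Lemma 4.2 therefore gives $\Phi^*(0,\ell)\ge\Phi^*(t_{j-1})\ge\Phi_0$.

Next suppose that all remaining repairs were made. Let $\rho_0,P_0,Q_0$ be the values at $t_0$. Test records and spares contribute at most $Y$ to each of $P_0$ and $Q_0$. So we would have
$$\rho\le\rho_0-3Y,\qquad P\ge P_0-Y,\qquad Q^*\ge Q_0-Y+\tfrac32Y>Q_0.$$
Since $\rho_0\le3P_0$, the first two inequalities give $\rho/P\le\rho_0/P_0$. Thus we would have $\Phi^*<\Phi_0$.

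It follows that there is a $u\ge0$, with $u+1$ repairs still available, such that
$$\Phi^*(u,\ell)\ge\Phi_0>\Phi^*(u+1,\ell).$$
The first two estimates give $\Phi^*(u,\ell+7)<\Phi_0$. Choose the largest multiple $x$ of $1/\Pi$ in $[\ell,\ell+7]$ with $\Phi^*(u,x)\ge\Phi_0$. The third estimate gives the required upper bound. □

*Proof of Theorem 4.1.* The denominators of $P$ and $Q^*$ in round $j$ divide $6\Pi h(h+1)(h+k-1)(h+k)$. So we can keep both exactly with polylogarithmically many bits. They can be updated in $\tilde O(H)$ time per round, and $u$ and $x$ can be found by binary search. This gives the running time. No choice depends on a later query, which gives part 4.

*Part 1.* By (2), $F(t_0)\ge0.9$. While the hubs are being built, the $18Z$ ballast records are singletons. Precision is then at most $10Z/18Z$ and recall is at most $5.5Z/9Z$, so $F<0.9$. The merges that form the ballast pairs act as repairs and raise $F$ steadily to $F(t_0)$.

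If all counts vanish, then $\Phi(t_j)=\Phi^*(t_j)\ge\Phi_0$, so $F(t_j)\le F(t_0)$. Between consecutive marked levels, all absorptions precede all repairs. By Lemma 4.2, the maximum over such an interval is attained at an endpoint.

After $t_q$, the remaining absorptions do not raise $F$. Each merge that combines ballast pairs lowers $\rho$ by 1, lowers $P$ by at least 1, and lowers $Q$ by 1. So these merges do not raise $F$ either. Once the ballast lies in one cluster, recall stays at most $(Z+1)/9Z\le2/9$, and so $F\le4/9$.

*Parts 2 and 3.* By (1), $\Phi(t_j)$ is the value at $c=c_j$ of the known function
$$c\ \longmapsto\ \frac\rho P+\frac{|S|}{Q^*+c\,\nu_j},\qquad c=0,\dots,m.$$
The last denominator stays within the range (2). So each unit of $c$ lowers this function by at least $0.9/(GX)$. Its values are at most $2/0.9$, so lowering it by $y$ raises $F=2/\Phi$ by at least $0.4y$.

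If $c_j\ge1$, Lemma 4.5 gives $\Phi(t_j)\le\Phi_0-0.8/(GX)$. Using $X=10N/19$,
$$F(t_j)-F(t_0)\ge\frac{0.32}{GX}>\frac1{2GN}=\Delta.$$
Likewise, the scores for consecutive values of $c$ differ by more than $\Delta$. An estimate with error $\Delta/3$ therefore identifies $c_j$ by binary search. □

### 4.3 Lower Bounds

By parts 1 and 2, selection with error $\Delta/3$ decides whether some count is positive. We evaluate the selected level and level $t_0$ in linear time. The difference is at most 0 if all counts vanish, and at least $2\Delta/3$ otherwise. By part 3, tabulation with error $\Delta/3$ gives the counts themselves.

**Theorem 4.6.** *Assume the OV hypothesis. For all $0<\delta<\gamma\le1$ there is a constant $k$ such that $ccF_1$ can be neither selected nor tabulated with error $N^{-1-2\gamma}$ in time $O(N^{1+\gamma-\delta})$, even when gold clusters have at most $k$ records. In particular, error $N^{-3}$ cannot be achieved in time $O(N^{2-\delta})$.*

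*Proof.* Suppose that such an algorithm exists for every $k$. Take an OV instance with $n$ vectors per list and dimension $c\log n$. Let $k=\max(2,\lceil2c/\delta\rceil)$.

We use the standard encoding by blocks. Cut the coordinates into $k$ nearly equal blocks. Let the universe consist of the pairs (block, bit pattern on that block), so that $d=O(n^{\delta/2})$. A vector of the first list becomes the set of its $k$ patterns. A vector $y$ of the second list becomes the query containing every pattern orthogonal to $y$ on its block. Containment now means orthogonality.

Divide the queries into batches of size at most $q=\lceil n^{\gamma-\delta/2}\rceil$, and apply Theorem 4.1 to each batch. Then $N=\Theta(n)$ and $(2q+k)^2=O(N^{2\gamma-\delta})$. Hence $N^{-1-2\gamma}\le\Delta/3$ for large $n$.

There are $O(n^{1-\gamma+\delta/2})$ batches, and each is decided in time $O(n^{1+\gamma-\delta})$. The total is $O(n^{2-\delta/2})$ for every $c$, contrary to the hypothesis. □

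Gold clusters in ER are often very small, so the dependence on $k$ matters. Theorem 5.2 will match the next two bounds.

**Theorem 4.7.** *Fix $k\ge2$ and $0<\delta<1-1/k$, and restrict gold clusters to at most $k$ records. With error $N^{-3}$:*

1. *Under the OuMv$_k$ hypothesis, no online algorithm tabulates $ccF_1$ in total time $O(N^{2-1/k-\delta})$, even after polynomial preprocessing of $S$.*
2. *Under the combinatorial clique hypothesis, no combinatorial algorithm selects for $ccF_1$ in time $O(N^{2-1/k-\delta})$.*

*Proof.* For part 1, use the universe $[k]\times[n]$. Represent each tuple of $M$ by its $k$ tagged entries, and each query by $\bigcup_i\{i\}\times U_i$. Parts 3 and 4 of Theorem 4.1 let us answer the queries online.

For part 2, let $A$ list the $k$-cliques of an $n$-vertex graph. Let the queries be the common neighborhoods of its $(k-1)$-cliques. Some count is positive exactly when the graph has a $(2k-1)$-clique. The reduction is combinatorial.

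In both cases an empty $A$ is trivial. Otherwise $m\le n^k$, $q\le n^{k-1}$ and $d=O(n)$, so $N_0=O(n^k)$. The supposed algorithm would give time $O(n^{2k-1-k\delta})$. □

For example, consider gold clusters of size at most two. Any near-linear selection algorithm for them, combinatorial or not, would detect triangles in time $n^{2+o(1)}$.

### 4.4 Other Closest Cluster Measures

The Jaccard formula is not essential to the tabulation bound. Fix rationals $\alpha_1,\alpha_2\ge0$. For clusters that meet, put
$$sim(r,s)=\frac{|r\cap s|}{|r\cap s|+\alpha_1|r\setminus s|+\alpha_2|s\setminus r|},$$
and put $sim(r,s)=0$ otherwise. Consider the measure $\sum_s w(s)\max_r sim(r,s)$, with weights $w(s)=1/|S|$ or $w(s)=|s|/N$.

With the second weighting, $\alpha_1=\alpha_2=\frac12$ gives the clustering F-measure [13] of a partition. Taking $\alpha_1=\alpha_2=1$ gives the covering score of [14], here applied to arbitrary partitions.

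**Corollary 4.8.** *If $\alpha_1=0$, this measure can be tabulated in time $O(N)$. If $\alpha_1>0$ and the OV hypothesis holds, it cannot be tabulated with error $N^{-4}$ in time $O(N^{2-\delta})$ for any $\delta>0$.*

*Proof.* If $\alpha_1=0$, the term of $s$ is determined by its largest cell. Lemma A.1 lets us maintain these sizes in linear total time.

If $\alpha_1>0$, use the sweep of Theorem 4.1. At level $t_j$, a fully on test has similarity $1/(1+\alpha_1h+\alpha_2(k-1))$. Every other test has the same expression with $h-1$ in place of $h$. The terms of all other gold clusters are known. So the measure is a known affine function of $c_j$ with slope $\Omega(N^{-3})$. For large $N$, error $N^{-4}$ determines $c_j$. The proof of Theorem 4.6 with $\gamma=1$ now applies. □

## 5. COMPUTING MEASURES OVER A SWEEP

We now give the algorithms against which the lower bounds should be read. None depends on a hypothesis. The main ideas appear here, and the full proofs are in the appendices.

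A *fusion* occurs when a merge joins two cells of the same gold cluster. A whole sweep has fewer than $N$ fusions. Every measure of Section 3 except $ccF_1$ can be updated in constant time per merge and per fusion, provided that GMD has order independent costs.

**Theorem 5.1.** *GMD with order independent costs, $VI$, $pF_1$, $cF_1$ and $K$ can be tabulated deterministically in time $O(N)$.*

*Proof.* See Appendix A. □

For $ccF_1$ we separate light result clusters from heavy ones, in the manner of degree-splitting graph algorithms [15]. Light clusters can be updated directly. Heavy clusters are few, so a small gold cluster can meet them in only a limited number of ways.

**Theorem 5.2.** *For fixed $k\ge2$ and gold clusters of size at most $k$, $ccF_1$ can be tabulated by a deterministic, combinatorial, online algorithm in total time $\tilde O(N^{2-1/k})$.*

*Proof.* See Appendix B.2. □

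Without a bound on $k$, the work left by the heavy clusters reduces to counting OV. That problem is therefore the only obstacle to a subquadratic algorithm.

**Theorem 5.3.** *The following statements are equivalent.*

1. *For some $\delta>0$, $ccF_1$ can be tabulated with error $N^{-3}$ in time $O(N^{2-\delta})$.*
2. *For some $\delta>0$ and $c\ge0$, counting OV can be solved in time $O((m+q)^{2-\delta}d^c)$.*

*Proof.* See Appendix B.3. □

Finally, coarse accuracy is cheap, because the similarity associated with a fixed cell can only decrease.

**Theorem 5.4.** *For $1/N\le\varepsilon<1$, $ccF_1$ can be tabulated with error $\varepsilon$ in time $\tilde O(N/\varepsilon)$.*

*Proof.* See Appendix C. □

## 6. CONCLUSION

Slice can be improved by a factor of $N$ on the task that motivated it: all thresholds together cost asymptotically no more than one. The same is true of $K$. Under the OV hypothesis, $ccF_1$ at error $N^{-3}$ admits no polynomial improvement over repeated evaluation, even if only the best threshold is wanted. Thus $K$ and $ccF_1$, which [1] left open together, have very different tuning costs under that hypothesis.

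Three questions remain. For $N^{-3}<\varepsilon<N^{-1}$, our conditional lower bound of about $\sqrt{N/\varepsilon}$ does not meet the quadratic upper bound. For fixed $k$, we have not determined the exponent for offline algorithms that use fast matrix multiplication. Finally, we have placed selection between OV and counting OV without proving it equivalent to either.

## 7. REFERENCES

[1] D. Menestrina, S. E. Whang, and H. Garcia-Molina, "Evaluating entity resolution results," *PVLDB*, vol. 3, no. 1, 2010.

[2] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, vol. 348, 2005.

[3] A. Abboud, R. Williams, and H. Yu, "More applications of the polynomial method to algorithm design," in *SODA*, 2015.

[4] C. Jin and Y. Xu, "Tight dynamic problem lower bounds from generalized BMM and OMv," in *STOC*, 2022, arXiv:2202.11250.

[5] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.

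[6] N. Fischer, "The hyperclique hypothesis is false," arXiv:2611.03880, 2026.

[7] O. Benjelloun et al., "Swoosh: a generic approach to entity resolution," *VLDB J.*, vol. 18, 2009.

[8] M. Gösgens, A. Tikhonov, and L. Prokhorenkova, "Systematic analysis of cluster similarity indices: how to validate validation measures," in *ICML*, 2021, arXiv:1911.04773.

[9] M. Graf et al., "Frost: a platform for benchmarking and exploring data matching results," *PVLDB*, vol. 15, 2022.

[10] K. N. Gowda et al., "Chamfer-linkage for hierarchical agglomerative clustering," arXiv:2602.10444, 2026.

[11] A. Abboud and V. Vassilevska Williams, "Popular conjectures imply strong lower bounds for dynamic problems," in *FOCS*, 2014.

[12] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," in *STOC*, 2015.

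[13] B. Larsen and C. Aone, "Fast and effective text mining using linear-time document clustering," in *KDD*, 1999.

[14] P. Arbeláez, M. Maire, C. Fowlkes, and J. Malik, "Contour detection and hierarchical image segmentation," *IEEE TPAMI*, vol. 33, 2011.

[15] N. Alon, R. Yuster, and U. Zwick, "Finding and counting given length cycles," *Algorithmica*, vol. 17, 1997.

[16] M. A. Bender and M. Farach-Colton, "The LCA problem revisited," in *LATIN*, 2000.

## APPENDIX

## A. THE LINEAR-TIME MEASURES

This appendix proves Theorem 5.1. We first list the fusions and then express each update in terms of them.

**Lemma A.1.** *A sweep has $N-|S|$ fusions. In time $O(N)$ one can list them by level, each with its gold cluster and the sizes of its two cells.*

*Proof.* View the sweep as a binary tree and number its leaves from left to right. Every result cluster is then an interval. One scan lists the records of each gold cluster $s$ in this order. At every level, the cells of $s$ are runs of its list.

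A fusion in $s$ closes exactly one of the $|s|-1$ gaps between neighbors in the list. A gap closes at the merge that is the lowest common ancestor of those neighbors. These ancestors take constant time each after linear preprocessing [16].

Bucket the gaps by level and process them in order. At each end of a run, store the position of its other end. Each fusion and its two sizes are then obtained in constant time. □

*Proof of Theorem 5.1.* For a symmetric order independent $f$, define $\psi(x)=\sum_{i=1}^{x-1}f(i,1)$. Order independence gives
$$f(x,y+1)=f(x,y)+f(x+y,1)-f(y,1).$$
By induction on $y$, we get $f(x,y)=\psi(x+y)-\psi(x)-\psi(y)$.

Let $\Psi_s$ and $\Psi_m$ sum the functions $\psi$ belonging to $f_s$ and $f_m$ over the cluster sizes of a partition. Let $C$ be the partition into cells. The cost of the optimal path described in Section 3 telescopes to
$$GMD(R,S)=\Psi_s(R)-\Psi_s(C)+\Psi_m(S)-\Psi_m(C).$$

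All values at level 0 take $O(N)$ time. Now consider a merge of $r$ and $r'$. In the following updates, sums range over its fusions, with gold cluster $s$ and cell sizes $x,y$.

- GMD changes by $f_s(|r|,|r'|)-\sum\bigl(f_s(x,y)+f_m(x,y)\bigr)$. This also covers $VI$.
- For $pF_1$, the number of result pairs grows by $|r||r'|$. The number of correct pairs grows by $\sum xy$.
- For $cF_1$, discard the exact-match marks of $r$ and $r'$. Mark the new cluster if some fusion has $x+y=|s|=|r|+|r'|$.
- For $K$, store the sum $W(r)$ of the squared cell sizes of each result cluster. Then $W(r\cup r')=W(r)+W(r')+\sum2xy$. Only the terms $W(\cdot)/|\cdot|$ of these three clusters change in the first sum defining $K$. The second sum grows by $\sum2xy/|s|$.

The total work is $O(N)$ by Lemma A.1. □

## B. HEAVY AND LIGHT CLUSTERS

Theorems 5.2 and 5.3 share one decomposition, which we give first.

### B.1 The Decomposition

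Fix integers $g\ge1$ and $\lambda$ with $2g\le\lambda\le N$. Call a gold cluster *small* if it has at most $g$ records. Let $L$ be the number of other gold clusters. Put
$$Q_{low}=\sum_{s\text{ small}}\min\bigl(1/\lambda,\ cl(s)\bigr).$$

**Lemma B.1.** *The values $P$ and $Q-Q_{low}$ can be maintained online in total time $\tilde O(N(L+\lambda g))$.*

*Proof.* Each result cluster keeps its cell sizes in two dictionaries, one for small gold clusters and one for the others. At a merge, insert the entries of the cluster with fewer records into the dictionaries of the other. This takes $\tilde O(N)$ time in total.

Along with these insertions, maintain a counter for each $1\le i\le\sigma\le g$. It counts the gold clusters of size $\sigma$ that meet the result cluster in $i$ records. Then $cl(r)$ for a new cluster takes $O(L+g^2)$ time. This maintains $P$.

Each gold cluster that is not small keeps its nonzero similarities in a search tree. A merge changes at most $3L$ entries of these trees.

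A small $s$ contributes $\max(0,cl(s)-1/\lambda)$ to $Q-Q_{low}$. Since $J(r,s)\le g/|r|$, only result clusters with $|r|<\lambda g$ can make this positive. Keep the nonzero similarities of $s$ to those clusters in a search tree. A merge removes two clusters and creates one, so it changes at most $3\lambda g$ entries of these trees. □

It remains to compute $Q_{low}$. Call a result cluster *heavy* if it has at least $\lambda/2$ records, and *light* otherwise. There are at most $D=\lfloor2N/\lambda\rfloor$ heavy clusters at a time.

If a small $s$ meets a light $r$, then $J(r,s)\ge1/(|r|+|s|)>1/\lambda$. Its term in $Q_{low}$ is then exactly $1/\lambda$. Call a small $s$ *active* once all its records lie in heavy clusters. It stays active afterwards. Each record passes from a light cluster to a heavy one only once, so all activations can be detected in $O(N)$ time.

Start a new *phase* whenever two light clusters form a heavy one, or two heavy clusters merge. The clusters created by merges of the first kind are pairwise disjoint, so there are at most $D$ such merges. There are fewer than $D$ of the second kind. Hence there are at most $2D$ phases.

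Within a phase, heavy clusters grow only by taking in light clusters, and we let them keep their names. The *signature* of an active $s$ is
$$\{(v,\ |v\cap s|,\ |s|):\ v\text{ is heavy and meets }s\}.$$
No light cluster contains a record of $s$, so its signature is fixed for the rest of the phase. Give a triple $(v,i,\sigma)$ the current *value*
$$\min\left(\frac1\lambda,\ \frac{i}{|v|+\sigma-i}\right).$$
The term of $s$ in $Q_{low}$ is the largest value in its signature. Computing signatures at activations and at the start of each phase takes $\tilde O(ND)$ time in total.

### B.2 Proof of Theorem 5.2

We may assume that $N$ is large. Take $g=k$ and $\lambda=\lceil N^{1-1/k}\rceil$. Then $L=0$ and $D=O(N^{1/k})$.

Keep the number of active gold clusters with each signature. A signature has at most $k$ triples, so only $O(D^{k-1})$ signatures mention a given heavy cluster. When that cluster grows, recompute their contributions and then process any new activations. Rebuild the counts at the start of each phase.

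Together with Lemma B.1, this takes time
$$\tilde O(N\lambda+ND+ND^{k-1})=\tilde O(N^{2-1/k}).$$
No step looks at a future merge. □

### B.3 Proof of Theorem 5.3

In both directions we may assume $\delta<1$.

*Statement 1 implies statement 2.* Apply Theorem 4.1 with $k=\max(2,d)$, so that $N_0=\tilde O((m+q)d^2)$. Tabulate $ccF_1$ and recover the counts by part 3. This takes time $O((m+q)^{2-\delta/2}d^4)$.

*Statement 2 implies statement 1.* Put
$$\beta=\frac{\delta}{11+4c},\qquad g=\lceil N^\beta\rceil,\qquad\lambda=\lceil N/g^2\rceil.$$
For large $N$ we have $2g\le\lambda\le N$, $L\le N/g$ and $D\le2g^2$. Lemma B.1 takes time $\tilde O(N^2/g)$. We compute $Q_{low}$ with one containment instance per phase.

Number the gold clusters that are active during the phase as $0,1,2,\dots$, in order of activation. Write these numbers with $b=\lceil\log_2(N+1)\rceil$ bits. The universe consists of the at most $Dg^2\le2g^4$ triples, together with $2b$ symbols of the form (position, bit). The set in $A$ for $s$ is its signature together with the $b$ symbols that spell its number.

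At a given level, the active clusters are those numbered below some $e$. This range is a disjoint union of at most $b$ blocks, each defined by fixing some leading bits.

Sort the triples by increasing current value, breaking ties arbitrarily. Make one query for each prefix of this order and each block. It contains the triples of the prefix and all bit symbols consistent with the block. All these queries can be written down before any is answered.

Summing the answers over the blocks counts the active clusters whose signatures lie within the prefix. The difference between consecutive prefixes counts those whose last triple in the order is a given one. Multiply each difference by the value of that triple and add the products. Adding $1/\lambda$ for each inactive small cluster gives $Q_{low}$.

There are $O(g^2)$ phases. Each has $m+q=\tilde O(Ng^4)$ and $d=O(g^4)$. Constructing and solving all the instances takes time
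$$\tilde O\bigl(N^{2-\delta}g^{10+4c}\bigr)=\tilde O(N^{2-\beta}).$$
The whole algorithm therefore runs in time $O(N^{2-\beta/2})$. □

## C. APPROXIMATE TABULATION

This appendix proves Theorem 5.4. By Lemma A.1, fewer than $2N$ different sets of records ever occur as cells. A cell $C\subseteq s$ exists from its creation until its next fusion, if there is one. During that time its similarity is $|C|/(|r|+|s|-|C|)$, where $r$ is the current result cluster containing it. This number never increases.

Round it down to a multiple of $\varepsilon/2$. The rounded value changes at most $2/\varepsilon$ times. Cluster sizes increase along a path to the root of the merge tree. So the level of each change can be found in $O(\log N)$ time by binary search with ancestor jump pointers.

Process the $O(N/\varepsilon)$ creations, changes and removals of cells in order of level. Each gold cluster and each current result cluster keeps a search tree that counts its cells by rounded value. Such a tree has $O(1/\varepsilon)$ keys, so two can be combined at a merge in $\tilde O(1/\varepsilon)$ time. The total time is $\tilde O(N/\varepsilon)$.

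The largest key in a cluster's tree is within $\varepsilon/2$ of its value $cl$. Maintaining the sums of these keys gives precision and recall to within $\varepsilon/2$. The two partial derivatives of the harmonic mean are nonnegative and sum to at most 2. The error in $ccF_1$ is therefore at most $\varepsilon$. □
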